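# Cluster Recovery from Noisy Labels via Weighted Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gamlath, Lattanzi, Norouzi-Fard and Svensson (2022) showed that $k$-means can be approximated within a factor $1+o(1)$ from a random perturbation of the optimal labels, even if almost every label is perturbed, provided that no optimal cluster is very small. We give a short, self-contained proof of this result in both of their stochastic noise models, under weaker assumptions on the cluster sizes. For uniform noise, the harder model, we cut the input into small blocks of equal size before reading any label. Each center is then one weighted mean, taken over the blocks in which its label is clearly present. No recursion or probability amplification is needed.

**Keywords:** $k$-means, noisy labels, learning-augmented algorithms.

## 1. Introduction

The $k$-means problem is a standard test of how much side information can help an algorithm. Its input is a set $P\subset\mathbb R^d$ of $n\ge2$ points, and it asks for a set $C$ of at most $k$ centers minimizing

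$$\operatorname{cost}(P,C)=\sum_{p\in P}\min_{c\in C}\|p-c\|^2 .$$

Fix an optimal clustering $O_1,\dots,O_k$, with centroids $o_1,\dots,o_k$ and cost $\mathrm{OPT}$. In the setting of Gamlath et al. (2022), each point independently keeps its optimal label with probability $\gamma=1-\varepsilon>0$. Otherwise it draws a new label, which is $j$ with probability $\delta_j$. The *proportional* model has $\delta_j=|O_j|/n$, and the *uniform* model has $\delta_j=1/k$. The algorithm receives $P$, $\varepsilon$ and the resulting label classes $O'_1,\dots,O'_k$.

The main result of Gamlath et al. (their Theorems 3.1 and 4.1) is a polynomial-time $(1+O(1/\log n))$-approximation that succeeds with probability $1-1/n$ whenever $\varepsilon\le1-1/\log n$. It requires every optimal cluster to have at least $\log^{200}n$ points in the proportional model, and at least $\max(\log^{200}n,\,k^{200}\log n)$ points in the uniform model.

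**Our results and overview of techniques.** We reprove both statements with smaller size requirements.

**Theorem 1.1** *(Informal version of Theorem 3.1) In the proportional model, the above guarantee holds if every optimal cluster has at least $180\log^5n$ points.*

**Theorem 1.2** *(Informal version of Theorem 4.1) In the uniform model, the above guarantee holds if every optimal cluster has at least $100k^3\log^9n$ points.*

The original proof has two layers. The first estimates one center. It finds a ball around the cluster, partitions the ball at random, runs one of two estimators on many of the parts, and takes a geometric median. We show that a single weighted mean over a ball is already accurate enough, which gives Theorem 1.1.

The second layer handles uniform noise. Here the number of false occurrences of a label fluctuates by about $\sqrt{n/k}$, which can hide a small cluster. Gamlath et al. therefore recover the large clusters, delete nearby points and recurse. Their analysis needs a charging scheme across phases and a union bound over all states the recursion can reach.

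Our main simplification removes this layer. A greedy procedure that ignores the labels divides almost all of $P$ into tight blocks of $m=\operatorname{poly}(k,\log n)$ points. Within a block the fluctuation is only about $\sqrt m$. We therefore detect every cluster that occupies a noticeable share of a block, however small that cluster is compared with $P$. The undetected points are a small fraction of each block, and the other points of that block pay for them.

**Related work.** The closest work is Gamlath et al. (2022), and we know of no other proof of their stochastic results. We invoke none of their lemmas, but we keep several of their ideas: subtracting the expected noise, restricting to a ball that holds most of a cluster, and charging a few neglected points to many well-served ones. Our inequalities (3) and (6) are counterparts of their Lemmas B.2 and A.6.

Ergun et al. (2022) and Nguyen et al. (2023) give simple algorithms for adversarial label errors. Their guarantees require most of each label class to be correct, so they do not cover the present regime. Our Algorithm 1 is a weighted, high-dimensional analogue of the shortest-interval rule of Ergun et al.

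The other ingredients also have precedents. Debiasing random answers goes back at least to Warner (1965); see Natarajan et al. (2013) for label noise. Decomposing an instance into pieces whose diameters can be charged to $\mathrm{OPT}$ is standard for coresets (Chen, 2009), as is dropping small parts (Esfandiari et al., 2019). Groups of equal size appear in microaggregation (Defays and Anwar, 1998), and greedy removal of dense balls appears in clustering with outliers (Charikar et al., 2001; Jiang, 2026). Our one probabilistic tool is a vector Bernstein inequality (Pinelis, 1994), whose short proof is included in Appendix A.

## 2. Stochastic Noise Model

This section proves the two lemmas that both algorithms use. Logarithms are natural, and $O(\cdot)$ hides only absolute constants. We use the standard identity

$$\operatorname{cost}(X,c)=\operatorname{cost}(X,g)+|X|\,\|c-g\|^2,\qquad g=\operatorname{centroid}(X). \tag{1}$$

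Fix a cluster $O\subseteq P$. An *$(\varepsilon,\delta)$-noisy version* of $O$ is a random set $O'$ that contains each $p\in P$ independently with probability $\gamma\mathbf 1[p\in O]+\varepsilon\delta$. Thus $O'_j$ is an $(\varepsilon,\delta_j)$-noisy version of $O_j$. The *debiased weights*

$$w(p)=\frac{\mathbf 1[p\in O']-\varepsilon\delta}{\gamma} \tag{2}$$

may be negative, and they satisfy $\mathbb E\,w(p)=\mathbf 1[p\in O]$.

For arbitrary weights $w:P\to\mathbb R$ and $B\subseteq P$, write

$$w(B)=\sum_{p\in B}w(p),\qquad \operatorname{mean}_w(B)=\frac1{w(B)}\sum_{p\in B}w(p)\,p,$$

where the mean is taken to be $0$ if $w(B)=0$.

**Definition 2.1** *Let $w:P\to\mathbb R$ and $\xi(p)=w(p)-\mathbf 1[p\in O]$. We call $w$ $\Delta$-accurate for $O$ on a nonempty set $B\subseteq P$ if, for some $a\in B$,*

$$\Big|\sum_{p\in B}\xi(p)\Big|\le\Delta\qquad\text{and}\qquad\Big\|\sum_{p\in B}\xi(p)(p-a)\Big\|\le\Delta\operatorname{diam}(B).$$

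The first condition says that $w(B)$ is within $\Delta$ of $|O\cap B|$. By the triangle inequality, if $w$ is $\Delta$-accurate on $B$ and $\sum_p|w'(p)-w(p)|\le\Delta'$, then $w'$ is $(\Delta+\Delta')$-accurate on $B$.

**Lemma 2.2** *Fix a nonempty set $B\subseteq P$ and numbers $v\ge\tau>0$ with $\mathbb E|O'\cap B|\le v$. With probability at least $1-4e^{-\tau}$, the debiased weights are $(3\sqrt{v\tau}/\gamma)$-accurate for $O$ on $B$.*

**Proof** The variables $\gamma\xi(p)=\mathbf 1[p\in O']-\Pr[p\in O']$, for $p\in B$, are independent, centered and at most $1$ in absolute value. Their variances sum to at most $v$. Fix $a\in B$, and apply Lemma A.1 once to these variables and once to the vectors $\gamma\xi(p)(p-a)/\operatorname{diam}(B)$. If $\operatorname{diam}(B)=0$, the second condition is trivial. ■

The next lemma is deterministic, so it applies even to a family of sets selected after seeing the labels.

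**Lemma 2.3** *Let $\Delta>0$ and $0<\theta\le1/2$. Consider a nonempty family of disjoint sets $B\subseteq P$ such that, for each of them, $w$ is $\Delta$-accurate for $O$ on $B$ and $\Delta\le\theta|O\cap B|$. Let $U$ be their union, let $g$ be the centroid of $G=O\cap U$, and let $D(p)$ be the diameter of the set containing $p$. Then*

$$\|\operatorname{mean}_w(U)-g\|\le\frac{2\theta}{|G|}\sum_{p\in G}\big(2D(p)+\|p-g\|\big).$$

**Proof** Since $\sum_{p\in G}(p-g)=0$, we have

$$\sum_{p\in U}w(p)(p-g)=\sum_{p\in U}\xi(p)(p-g).$$

Take a set $B$ of the family and its point $a$ from Definition 2.1. Writing $p-g=(p-a)+(a-g)$ gives

$$\Big\|\sum_{p\in B}\xi(p)(p-g)\Big\|\le\Delta\big(\operatorname{diam}(B)+\|a-g\|\big)\le\theta\sum_{p\in O\cap B}\big(2D(p)+\|p-g\|\big),$$

where the last step uses $\|a-g\|\le D(p)+\|p-g\|$ for $p\in B$. Now sum over the family and divide by $w(U)\ge(1-\theta)|G|\ge|G|/2$. ■

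## 3. Proportional Stochastic Noise Model

Under proportional noise, the error in the weights is small compared with $|O_j|$ even on all of $P$. One ball per cluster is therefore enough.

**Theorem 3.1** *There is a deterministic polynomial-time algorithm with the following guarantee in the proportional model. Given $\eta\in(0,1/10]$ such that $|O_j|\ge180\log n/(\gamma^2\eta^2)$ for all $j$, it outputs centers $c_1,\dots,c_k$ that, with probability at least $1-1/n$, satisfy*

$$\operatorname{cost}(O_j,c_j)\le(1+O(\eta))\operatorname{cost}(O_j,o_j)\qquad\text{for all }j.$$

*In particular, $\operatorname{cost}(P,\{c_1,\dots,c_k\})\le(1+O(\eta))\,\mathrm{OPT}$.*

Theorem 3.1 of Gamlath et al. is the case $\eta=1/\log n$. Their hypotheses force $n\ge3$ and $n\ge\log^{200}n$, hence $\log n\ge10$. As $\gamma\ge1/\log n$, our size requirement is at most $180\log^5n\le\log^{200}n$.

A *ball* is a set $\{p\in P:\|p-a\|\le\|b-a\|\}$ with $a,b\in P$. There are at most $n^2$ balls, and $P$ is one of them.

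> **Algorithm 1:** BALLMEAN$(w,\eta)$.
>
> 1. Among the balls with $w(B)\ge(1-3\eta)\,w(P)$, let $B$ have the least diameter. If there is none, let $B=P$.
> 2. Return $\operatorname{mean}_w(B)$.

**Lemma 3.2** *Let $0<\eta\le1/10$ and let $o$ be the centroid of $O$. If $w$ is $\eta|O|$-accurate for $O$ on every ball, then the output $c$ of* BALLMEAN *satisfies $\operatorname{cost}(O,c)\le(1+O(\eta))\operatorname{cost}(O,o)$.*

**Proof** Let $s=|O|$ and $\sigma^2=\operatorname{cost}(O,o)/s$. By Markov's inequality, at least $(1-\eta)s$ points of $O$ lie within distance $\sigma/\sqrt\eta$ of $o$. Some ball $B^*$ centered at one of these points contains them all and has diameter at most $4\sigma/\sqrt\eta$. By accuracy,

$$w(B^*)\ge(1-2\eta)s\ge(1-3\eta)(1+\eta)s\ge(1-3\eta)\,w(P).$$

Hence the chosen ball $B$ has diameter at most $4\sigma/\sqrt\eta$. Moreover, $G=O\cap B$ satisfies

$$|G|\ge(1-3\eta)(1-\eta)s-\eta s\ge(1-5\eta)s\ge s/2 .$$

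Let $g$ be the centroid of $G$. Every $p\in G$ has $\|p-g\|\le\operatorname{diam}(B)$. So Lemma 2.3, applied to the single set $B$ with $\theta=2\eta$, gives

$$\|c-g\|\le12\eta\operatorname{diam}(B)\le48\sqrt\eta\,\sigma.$$

Since $\sum_{p\in O}(p-o)=0$, the Cauchy–Schwarz inequality gives

$$\|g-o\|=\frac1{|G|}\Big\|\sum_{p\in O\setminus G}(p-o)\Big\|\le\frac2s\sqrt{5\eta s\cdot s\sigma^2}\le5\sqrt\eta\,\sigma. \tag{3}$$

Thus $\|c-o\|\le53\sqrt\eta\,\sigma$, and the lemma follows from (1). ■

**Proof of Theorem 3.1** The algorithm does not know $\delta_j$, so it substitutes $|O'_j|/n$. It returns $c_j=\text{BALLMEAN}(w'_j,\eta)$, where

$$w'_j(p)=\frac{\mathbf 1[p\in O'_j]-\varepsilon|O'_j|/n}{\gamma}.$$

Let $w_j$ be the debiased weights (2) for $O_j$, and note that $\mathbb E|O'_j|=|O_j|$. Apply Lemma 2.2 with $v=|O_j|$ and $\tau=5\log n$. The size assumption gives $\tau\le v$ and $3\sqrt{v\tau}/\gamma\le\eta|O_j|/2$. So, except with probability $4kn^2\cdot n^{-5}\le1/n$, every $w_j$ is $(\eta|O_j|/2)$-accurate for $O_j$ on every ball. In that case

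$$\sum_{p\in P}|w'_j(p)-w_j(p)|=\frac\varepsilon\gamma\,\big||O'_j|-|O_j|\big|=\varepsilon\,\big|w_j(P)-|O_j|\big|\le\eta|O_j|/2 .$$

Hence $w'_j$ is $\eta|O_j|$-accurate on every ball, and Lemma 3.2 applies. ■

## 4. Uniform Stochastic Noise Model

We now apply the lemmas of Section 2 to many small blocks in place of one ball. This section does not use Section 3.

**Theorem 4.1** *There is a deterministic polynomial-time algorithm with the following guarantee in the uniform model. Given $\eta\in(0,1/10]$ such that $|O_j|\ge100k^3\log n/(\gamma^2\eta^6)$ for all $j$, it outputs a set $C$ of at most $k$ centers that, with probability at least $1-1/n$, satisfies*

$$\operatorname{cost}(P,C)\le(1+O(\eta))\,\mathrm{OPT}.$$

Theorem 4.1 of Gamlath et al. is again the case $\eta=1/\log n$. With $K=\max(k,\log n)\ge10$, our size requirement is at most $100k^3\log^9n\le K^{14}$, while their hypothesis gives $|O_j|\ge K^{200}$.

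### 4.1. The algorithm

Let $w_j$ be the debiased weights (2) for label $j$. They can be computed exactly, since $\delta_j=1/k$. Set

$$m=\left\lceil\frac{45k^2\log n}{\gamma^2\eta^4}\right\rceil\le\frac{50k^2\log n}{\gamma^2\eta^4}.$$

The size assumption then gives $2km\le\eta^2|O_j|$ for all $j$.

> **Algorithm 2:** BLOCKMEANS.
>
> 1. Let $R=P$. While $|R|\ge(k+1)m$, find the least $r$ for which some $a\in R$ has at least $m$ points of $R$ within distance $r$. Remove exactly $m$ of these points from $R$ and call them a *block*. Break ties without using the labels.
> 2. Call a block $B$ *heavy for $j$* if $w_j(B)\ge2\eta m/k$. Let $U_j$ be the union of the blocks that are heavy for $j$.
> 3. Return the set $C$ of centers $c_j=\operatorname{mean}_{w_j}(U_j)$, for all $j$ with $U_j\ne\emptyset$.

### 4.2. Analysis of Algorithm 2 (proof of Theorem 4.1)

Let $Z$ be the set of points left over in Step 1. Then $|Z|<2km<n$, so there is at least one block. For $p\notin Z$, let $D(p)$ be the diameter of its block. For $p\in O_j$, let $x(p)=\|p-o_j\|$, so that $\sum_px(p)^2=\mathrm{OPT}$.

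**Lemma 4.2** $\sum_{p\notin Z}D(p)^2\le16\,\mathrm{OPT}$.

**Proof** List the values $x(p)$ as $x_1\ge\dots\ge x_n$. Consider an iteration of Step 1, and let $t=|R|-km\ge m$. At most $t$ points have $x(p)>x_t$, so at least $km$ points of $R$ have $x(p)\le x_t$. Some $m$ of these belong to the same optimal cluster and are thus within distance $2x_t$ of each other. Hence $r\le2x_t$, and the block $B$ removed in this iteration satisfies

$$m\operatorname{diam}(B)^2\le16m\,x_t^2\le16\sum_{i=t-m+1}^{t}x_i^2 .$$

Since $t$ drops by $m$ in each iteration, these ranges of indices are disjoint. ■

**Proof of Theorem 4.1** The blocks do not depend on the labels, so Lemma 2.2 applies to each of them with $v=m$ and $\tau=5\log n$. By the choice of $m$, we have $3\sqrt{m\tau}/\gamma\le\Delta:=\eta^2m/k$. Except with probability $4kn\cdot n^{-5}\le1/n$, every $w_j$ is therefore $\Delta$-accurate for $O_j$ on every block. Assume this from now on. For each block $B$:

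- if $B$ is heavy for $j$, then $|O_j\cap B|\ge\eta m/k=\Delta/\eta$;
- otherwise, $|O_j\cap B|\le3\eta m/k$.

Let $G_j=O_j\cap U_j$. We split $P$ into the *heavy* points $G=\bigcup_jG_j$, the *leftover* points $Z$, and the remaining *light* points $L$. Each block contains at most $3\eta m$ light points, and hence at least $0.7m$ heavy points. In particular, $C\neq\emptyset$. Let $f(p)$ denote the distance from $p$ to $C$.

**Bounding the cost of the heavy points.** Suppose $U_j\ne\emptyset$, and let $g_j$ be the centroid of $G_j$. Lemma 2.3 with $\theta=\eta$, followed by Cauchy–Schwarz, gives

$$|G_j|\,\|c_j-g_j\|^2\le4\eta^2\sum_{p\in G_j}\big(2D(p)+\|p-g_j\|\big)^2\le32\eta^2\sum_{p\in G_j}D(p)^2+8\eta^2\operatorname{cost}(G_j,g_j).$$

By (1), the left side equals $\operatorname{cost}(G_j,c_j)-\operatorname{cost}(G_j,g_j)$, and $\operatorname{cost}(G_j,g_j)\le\operatorname{cost}(G_j,o_j)$. Summing over $j$ and using Lemma 4.2, we obtain

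$$\operatorname{cost}(G,C)\le\sum_{p\in G}x(p)^2+520\eta^2\,\mathrm{OPT}. \tag{4}$$

**Bounding the cost of the light points.** If $p\in L$ and $q\in G$ lie in the same block $B$, then $f(p)^2\le2f(q)^2+2D(q)^2$. Average this over $q\in G\cap B$ and sum over $p\in L$. Since $|L\cap B|\le5\eta|G\cap B|$ for every block, Lemma 4.2 and (4) give

$$\operatorname{cost}(L,C)\le10\eta\big(\operatorname{cost}(G,C)+16\,\mathrm{OPT}\big)=O(\eta)\,\mathrm{OPT}. \tag{5}$$

**Bounding the cost of the leftover points.** If $p\in O_j\cap Z$ and $q\in O_j\setminus Z$, then $f(p)\le x(p)+x(q)+f(q)$. Since $(a+b)^2\le(1+\eta)a^2+(1+1/\eta)b^2$, it follows that

$$f(p)^2\le(1+\eta)\,x(p)^2+\frac4\eta\big(x(q)^2+f(q)^2\big).$$

Average this over $q\in O_j\setminus Z$ and sum over $p\in Z$. As $|Z|<2km\le\eta^2|O_j|$, we have $|O_j\cap Z|\le2\eta^2|O_j\setminus Z|$ for every $j$. Therefore

$$\operatorname{cost}(Z,C)\le(1+\eta)\sum_{p\in Z}x(p)^2+8\eta\big(\mathrm{OPT}+\operatorname{cost}(G\cup L,C)\big)\le\sum_{p\in Z}x(p)^2+O(\eta)\,\mathrm{OPT}, \tag{6}$$

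where the last step uses (4) and (5).

Adding (4), (5) and (6) gives $\operatorname{cost}(P,C)\le(1+O(\eta))\,\mathrm{OPT}$. ■

## Appendix A. Basic Results

The following inequality is standard. The proof is the hyperbolic cosine argument of Pinelis (1994), with cruder constants.

**Lemma A.1 (Vector Bernstein)** *Let $X_1,\dots,X_N$ be independent, mean-zero random vectors in a Euclidean space, with $\|X_i\|\le1$ and $\sum_i\mathbb E\|X_i\|^2\le v$. For $0<\tau\le v$,*

$$\Pr\Big[\Big\|\sum_iX_i\Big\|\ge3\sqrt{v\tau}\Big]\le2e^{-\tau}.$$

**Proof** The function $F(x)=\cosh\|x\|$ is smooth. Its Hessian has eigenvalues $\cosh\|x\|$ and $\sinh\|x\|/\|x\|$ (read as $1$ at the origin), both at most $F(x)$. If $\|y\|\le1$, then $F\le e\,F(x)$ on the segment from $x$ to $x+y$. Taylor's theorem thus gives

$$F(x+y)\le F(x)+\langle\nabla F(x),y\rangle+2\|y\|^2F(x).$$

Let $\lambda=\sqrt{\tau/v}\le1$ and $S_i=X_1+\dots+X_i$. Take $x=\lambda S_{i-1}$ and $y=\lambda X_i$. The linear term has mean zero, so by independence

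$$\mathbb EF(\lambda S_i)\le\big(1+2\lambda^2\,\mathbb E\|X_i\|^2\big)\,\mathbb EF(\lambda S_{i-1}).$$

Hence $\mathbb EF(\lambda S_N)\le e^{2\lambda^2v}=e^{2\tau}$. If $\|S_N\|\ge3\sqrt{v\tau}$, then $F(\lambda S_N)\ge e^{3\tau}/2$. Markov's inequality completes the proof. ■

## Appendix B. Further Consequences of Lemma 3.2

Nothing above depends on this appendix. It shows that the two other algorithmic theorems of Gamlath et al. also follow.

**Balanced adversarial noise (their Theorem 1.1).** Suppose $|O_j\triangle O'_j|\le\varepsilon|O_j|$ for all $j$. The indicator of $O'_j$ is then $\varepsilon|O_j|$-accurate for $O_j$ on every nonempty set. For $0<\varepsilon\le1/10$, Lemma 3.2 with $\eta=\varepsilon$ gives a $(1+O(\varepsilon))$-approximation. For larger $\varepsilon$, any constant-factor approximation for $k$-means suffices.

**Noisy center estimation (their Theorem 2.3).** Write $\ell=\log n$ and $s=|O|$. Assume $s\ge\ell^{200}$, $\gamma\ge1/\ell$ and $\delta n\le s^{1.1}$; as before, $\ell\ge10$. We are given an $(\varepsilon,\delta)$-noisy version $O'$ of $O$, and estimates $\varepsilon',\delta'$ of $\varepsilon,\delta$ with relative error at most $s^{-0.4}$.

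Apply Lemma 2.2 with $v=2s^{1.1}$ and $\tau=s^{0.3}$. The debiased weights are $5\ell s^{0.7}$-accurate on all balls, except with probability $4n^2\exp(-s^{0.3})\le\exp(-s^{0.2})$. Replacing $\varepsilon\delta$ by $\varepsilon'\delta'$ in (2) changes the weights by at most $3s^{-0.4}\delta n/\gamma\le3\ell s^{0.7}$ in total. Since $8\ell s^{0.7}\le s/\ell$, Lemma 3.2 applies with $\eta=1/\ell$.

Multiplying all weights by $\gamma$ does not affect BALLMEAN, so we may run it on the known weights $\mathbf 1[p\in O']-\varepsilon'\delta'$. With probability at least $1-\exp(-s^{0.2})$, its output $c$ satisfies $\operatorname{cost}(O,c)\le(1+O(1/\log n))\operatorname{cost}(O,o)$.
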